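# The worst-case complexity of a filter method with unified step computation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Gould, Loh and Robinson proposed a globally convergent filter linesearch method in which a penalty mode replaces the restoration phase and steering information sets the filter margin. We determine how many iterations this method can need to reach an $\epsilon$-KKT point or an $\epsilon$-infeasible stationary point. We assume that the problem functions and their first two derivatives are bounded, that the Mangasarian–Fromovitz condition holds uniformly near the feasible set, and that the model matrices satisfy the usual bounds.

The answer depends on the order of the Armijo constants $\gamma_\phi$ and $\gamma_f$ used for the penalty function and the objective. If $\gamma_\phi\le\gamma_f$, no bound exists. For one smooth problem in two variables and one fixed tolerance, the iteration count is unbounded over a bounded set of starting points. If $\gamma_\phi>\gamma_f$, the worst case is $\Theta(\epsilon^{-5})$. On problems whose constraint violation is bounded away from zero, the worst case is $\Theta(\epsilon^{-5})$ with the steering-based margin but $\Theta(\epsilon^{-3})$ with the classical one. Both examples use exact second derivatives.

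## 1 Introduction

We study the cost of solving

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)\ge0,\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^2$, with gradient $g$ and Jacobian $J$. First-order optimality is measured by

$$F_{\rm KKT}(x,y):=\begin{pmatrix}g(x)-J(x)^Ty\\ \min[c(x),y]\end{pmatrix}.$$

Filter methods [8, 9, 14] compare each trial point with stored pairs of constraint violation and objective value. Most fall back on a restoration phase when no acceptable step is found. The method FiSQP of Gould, Loh and Robinson [10] instead switches temporarily to an exact penalty function, whose weight is set by steering rules [1, 2]. It also relaxes the margin around each filter entry according to the decrease in violation that was predicted there. Its convergence theorem [10, Theorem 4.1] provides a limit point that is a KKT point, an infeasible stationary point, or a feasible point at which the Mangasarian–Fromovitz constraint qualification (MFCQ) fails. It gives no rate.

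Rates are known for other globalization strategies. Cartis, Gould and Toint [4] prove an $O(\epsilon^{-2})$ bound for composite minimization, which covers minimization of the constraint violation, and for a steered penalty method with bounded weights. For equality constraints, bounds are available for merit-function linesearch SQP methods [5, 13], a trust funnel method [6], and sequential cubic programming [7]. We know of no published worst-case bound, upper or lower, for FiSQP. It is well known that old filter entries can obstruct progress [9, 12, 14], and the penalty mode of FiSQP is meant to overcome such entries.

We show exactly how far the convergence theorem can be made quantitative, under Assumptions 4.1–4.3 below. There are three results.

First, if $\gamma_\phi\le\gamma_f$, which includes the natural choice of equal constants, then no complexity bound holds. Entering penalty mode can store an entry with arbitrarily small violation at a point far from stationarity. That entry can later force arbitrarily short steps without triggering penalty mode again.

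Second, $\gamma_\phi>\gamma_f$ excludes such entries, and the worst case is then $\Theta(\epsilon^{-5})$ iterations.

Third, on problems whose violation is bounded away from zero, the relaxed margin multiplies the worst-case cost by a factor of order exactly $\epsilon^{-2}$.

Several tools are borrowed. Slow examples built by interpolation follow Cartis, Gould and Toint [3]. Our bound on the weight adapts the arguments of [1, 4] and [10, Lemma 4.18]. Our count of filter entries is a quantitative form of the standard argument in [8].

Section 2 recalls the method, and Section 3 collects its basic properties. Section 4 states and proves the results, and Section 5 discusses their scope.

## 2 The filter sequential quadratic programming method

We follow Algorithm 1 of the preprint [10], and all references to [10] use its numbering. The parameters are

$$\{\eta_v,\eta_\sigma,\eta_\phi,\sigma_{\rm inc},\beta,\gamma,\gamma_v,\gamma_f,\gamma_\phi\}\subset(0,1),\qquad \eta_\sigma<\eta_v,\qquad \sigma_0>0,\qquad 0<\delta_{\min}\le\delta_{\max}.$$

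Let $v(x)=\|[c(x)]^-\|_1$, where $[y]^-=\max(-y,0)$, and let $\phi(x;\sigma)=f(x)+\sigma v(x)$. A subscript $k$ denotes evaluation at $x_k$. Unmarked norms are Euclidean, and $e$ is a vector of ones. At $x_k$ define

$$\Delta\ell^v(s)=v_k-\|[c_k+J_ks]^-\|_1,\qquad \Delta q(s;M,\sigma)=-g_k^Ts-\tfrac12s^TMs+\sigma\Delta\ell^v(s).$$

The function $\Delta\ell^v$ is concave and vanishes at zero.

### 2.1 The steps

The *steering step* $s_k^s$ maximizes $\Delta\ell^v$ over $\|s\|_\infty\le\delta_k$, where $\delta_k\in[\delta_{\min},\delta_{\max}]$. We write $\chi_k=\Delta\ell^v(s_k^s)\in[0,v_k]$.

The *predictor* $s_k^p$ uses a matrix $B_k\succ0$. If $\chi_k=v_k$, it solves

$$\text{minimize}\ \ g_k^Ts+\tfrac12s^TB_ks\quad\text{subject to}\quad c_k+J_ks\ge0.\tag{2.1}$$

Otherwise it maximizes $\Delta q(s;B_k,\sigma_k)$. Its multiplier $y_k^p$ becomes $y_{k+1}$.

The *search direction* is $s_k=(1-\tau_k)s_k^s+\tau_ks_k^p$, where $\tau_k\in[0,1]$ is as large as possible subject to $\Delta\ell^v(s_k)\ge\eta_v\chi_k$. We write

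$$D_k^f=-g_k^Ts_k,\qquad D_k^v=\Delta\ell^v(s_k).$$

The *accelerator* $s_k^a$ uses a symmetric matrix $H_k$. It maximizes $\Delta q(s_k^p+s;H_k,0)$ subject to $\|s\|\le\delta_k^a$ and to $[J_ks]_i=0$ for every $i$ with $[c_k+J_ks_k^p]_i=0$. We call $H_k$ *exact* if it is the Hessian of $f-y_k^Tc$ at $x_k$.

Algorithm 1 of [10] uses $s_k^a$ as its accelerated direction, while [10, Section 2.5] suggests $s_k^p+s_k^a$. All our results hold for both readings.

### 2.2 The weighting parameter

The linesearch uses the weight

$$\sigma_k^+=\begin{cases}\sigma_k&\text{if }D_k^f+\sigma_kD_k^v\ge\eta_\sigma\sigma_k\chi_k,\\[2pt] \max\Big\{\sigma_k+\sigma_{\rm inc},\ \dfrac{-D_k^f}{D_k^v-\eta_\sigma\chi_k}\Big\}&\text{otherwise.}\end{cases}\tag{2.2}$$

Afterwards, $\sigma_{k+1}=\sigma_k^++\sigma_{\rm inc}$ if $\Delta q(s_k;B_k,\sigma_k^+)<\eta_\phi\Delta q(s_k^p;B_k,\sigma_k^+)$, and $\sigma_{k+1}=\sigma_k^+$ otherwise. In particular, the weight does not change when

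$$s_k=s_k^p,\qquad \Delta q(s_k;B_k,\sigma_k)\ge0,\qquad D_k^f+\sigma_kD_k^v\ge\eta_\sigma\sigma_k\chi_k.\tag{2.3}$$

Put $D_k^\phi=D_k^f+\sigma_k^+D_k^v$. The Cauchy steps of [10] give the target decreases

$$\rho_k^f=\min\Big\{D_k^f,\max_{0\le\alpha\le1}\Delta q(\alpha s_k;H_k,0)\Big\},\qquad \rho_k^\phi=\min\Big\{D_k^\phi,\max_{0\le\alpha\le1}\Delta q(\alpha s_k;H_k,\sigma_k^+)\Big\}.$$

### 2.3 The filter

A point $x$ is *acceptable* to the entry $(v_i,f_i)$ if

$$v(x)\le\max\{v_i-\alpha_i\eta_v\chi_i,\ \beta v_i\}\quad\text{or}\quad f(x)\le f_i-\gamma\min\{v_i-\alpha_i\eta_v\chi_i,\ \beta v_i\},\tag{2.4}$$

where $\alpha_i$ is the step length of iteration $i$. It is acceptable to the filter if it is acceptable to every entry. By the *classical margin* we mean (2.4) with the first inequality replaced by $v(x)\le\beta v_i$.

### 2.4 The algorithm

The acceptance rules use the conditions

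$$D_k^f\ge\gamma_vD_k^v,\tag{2.5}$$

$$f(x_k+\alpha s)\le f_k-\gamma_f\alpha\rho_k^f,\tag{2.6}$$

$$\phi(x_k+\alpha s;\sigma_k^+)\le\phi(x_k;\sigma_k^+)-\gamma_\phi\alpha\rho_k^\phi.\tag{2.7}$$

| Type of $(\alpha,s)$ | Requirements |
|---|---|
| v-pair | (2.5) fails, and $x_k+\alpha s$ is acceptable to the filter and to $(v_k,f_k)$ |
| o-pair | (2.5) and (2.6) hold, and $x_k+\alpha s$ is acceptable to the filter |
| b-pair | (2.7) holds, and $v(x_k+\alpha s)<v_k$ |
| p-pair | (2.7) holds |

The method starts in filter mode with an empty filter. It terminates if $\chi_k=0<v_k$, or if $v_k=0$ and $s_k^p=0$. Otherwise it tries $\alpha=1,\gamma,\gamma^2,\dots$ as follows.

- **Filter mode.** For each $\alpha$, the accelerated direction and then $s_k$ are tested for a v- or o-pair. If these tests fail, $(\alpha,s_k)$ is tested for a b-pair. A v- or b-pair adds $(v_k,f_k)$ to the filter, and a b-pair also starts penalty mode.
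- **Penalty mode.** For each $\alpha$, the same two directions are tested for a p-pair. Filter mode resumes if the accepted point is acceptable to the filter.

The first successful pair defines $\alpha_k$ and $x_{k+1}$. We call $k$ a v-, o-, b- or p-iteration accordingly.

## 3 Basic properties

**Lemma 3.1** ([10, Lemmas 2.8, 2.14, 4.4, 4.6 and Theorem 3.5]). *Suppose that the method does not terminate at iteration $k$ and that $\|H_k\|\le\mu_{\max}$. Then:*

1. *the linesearch is finite, and $D_k^\phi\ge\eta_\sigma\sigma_k^+\chi_k$;*
2. *in filter mode, $x_k$ is acceptable to the filter;*
3. *the bound $\rho\ge\frac12D\min\{1,D/(\mu_{\max}\|s_k\|^2)\}$ holds for $(\rho,D)=(\rho_k^\phi,D_k^\phi)$, and also for $(\rho_k^f,D_k^f)$ if $D_k^f\ge0$.*

Concavity gives $\Delta\ell^v(\alpha s_k)\ge0$ for $\alpha\in[0,1]$, and hence

$$\rho_k^\phi\ge\rho_k^f.\tag{3.1}$$

The next observation is used in both the first example and the upper bound. It shows that when (2.5) holds, the filter alone cannot trigger penalty mode.

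**Lemma 3.2.** *If $k$ is a b-iteration and (2.5) holds, then $(\alpha_k,s_k)$ violates (2.6).*

*Proof.* Otherwise $f_{k+1}\le f_k$ and $v_{k+1}<v_k$. By Lemma 3.1(2), $x_{k+1}$ is then acceptable to the filter. So $(\alpha_k,s_k)$ is an o-pair, and o-pairs are tested first. ∎

**Lemma 3.3.** *A zero trial direction is rejected in filter mode if $\chi_k>0$, and in penalty mode if $D_k^\phi>0$.*

*Proof.* If $\chi_k>0$, then $x_k$ is not acceptable to $(v_k,f_k)$, and (2.5) implies $\rho_k^f>0$. If $D_k^\phi>0$, then $\rho_k^\phi>0$. ∎

## 4 Worst-case complexity

We use uniform versions of the hypotheses in [10].

**Assumption 4.1.** The functions $f,c_1,\dots,c_m$, their gradients and their Hessians are bounded in norm by $\Lambda$ on $\mathbb R^n$.

**Assumption 4.2.** For a constant $0<\nu\le\frac12\min\{1,\delta_{\min}\}$, every $x$ with $v(x)\le\nu$ admits a vector $d$ with $\|d\|_\infty\le\delta_{\min}$ and $c(x)+J(x)d\ge\nu e$.

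**Assumption 4.3.** The matrices satisfy $\lambda_{\min}I\preceq B_k\preceq\lambda_{\max}I$ and $\|H_k\|\le\mu_{\max}$, where $0<\lambda_{\min}\le1\le\lambda_{\max}$ and $\mu_{\max}\ge1$.

Assumption 4.2 is a uniform MFCQ near the feasible set. It permits infeasible problems and infeasible stationary points.

For $\epsilon\in(0,1]$, we call iteration $k$ *$\epsilon$-stationary* if

$$\|F_{\rm KKT}(x_k,y_k^p)\|\le\epsilon,\qquad\text{or}\qquad v_k>\nu\ \text{ and }\ \chi_k\le\epsilon.$$

Fix $n$, $m$, the parameters of the method, and the constants in the assumptions. Let $N(\epsilon)$ be the supremum of the first $\epsilon$-stationary index over all problems, starting points and runs that satisfy the assumptions. We state the main theorem now and prove it in the following subsections.

**Theorem 4.1.** *Let $n,m\ge2$, and let $\Lambda$ exceed a constant that depends only on the parameters of the method. Under Assumptions 4.1–4.3, the following hold.*

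*(i) If $\gamma_\phi\le\gamma_f$, then $N(\epsilon)=\infty$ for all sufficiently small $\epsilon>0$.*

*(ii) If $\gamma_\phi>\gamma_f$, then $N(\epsilon)=\Theta(\epsilon^{-5})$ as $\epsilon\to0$. The worst-case number of trial points is $\Theta(\epsilon^{-5}\log(1/\epsilon))$.*

*(iii) Restrict the class to problems with $v>\nu$ everywhere. Then, for any $\gamma_\phi$ and $\gamma_f$, the worst-case iteration count is $\Theta(\epsilon^{-5})$ with the margin (2.4) and $\Theta(\epsilon^{-3})$ with the classical margin.*

*Proof.* Part (i) follows from Theorem 4.2. Parts (ii) and (iii) follow from Theorems 4.7, 4.9 and 4.10. The examples extend to larger $n$ and $m$ by adding unused variables and constraints $c_i\equiv1$. After the iterations described in the examples, the runs may be continued with any admissible matrices. ∎

### 4.1 No bound exists when $\gamma_\phi\le\gamma_f$

Let

$$w=\min\{\tfrac14,\delta_{\min},\sigma_0\},\qquad u=\tfrac12\sqrt{\gamma_vw},\qquad a=2+u.$$

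Choose compactly supported $C^\infty$ functions $F,\psi:\mathbb R\to\mathbb R$ such that

$$\begin{aligned}&F(t)=\tfrac12(t-1)^2-\tfrac12\ \text{ on }[0,\tfrac14],&&\psi=0\ \text{ on }[0,1],\\ &(F,F',F'')(1)=(-\tfrac12\gamma_f,\,-1,\,1),\\ &(F,F',F'')(2)=(-2-\sigma_0,\,-u,\,1),&&\psi=-w\ \text{ near }2,\\ &F(a+\xi)=4-\xi,&&\psi(a+\xi)=-w-\tfrac12\xi^2\qquad(0\le\xi\le3).\end{aligned}$$

Let $R=3+\max|\psi|$. Let $\omega$ be smooth, nondecreasing, constant on each side of some compact interval, and equal to the identity on $[-R,R]$. For $x=(t,z)$ set

$$f(t,z)=F(t),\qquad c(t,z)=\omega(z)+\psi(t).\tag{4.1}$$

Assumption 4.1 holds. To check Assumption 4.2, note that $v(x)\le\nu$ implies $z\ge-R$. We may take $d=(0,\delta_{\min})$ if $z\le R$, and $d=0$ if $z>R$.

**Theorem 4.2.** *Let $\gamma_\phi\le\gamma_f$. Apply the method to (4.1) with $B_k=I$, exact $H_k$ and $\delta_k^a\le1$, starting from*

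$$x_0=(t_0,-\theta),\qquad 0<\theta\le w,\qquad 0<t_0\le\min\{\tfrac14,\sigma_0\theta\}.$$

*Then every $k\le(2\theta)^{-1/2}$ satisfies $x_k\in[0,4]\times[-1,1]$, $\|H_k\|\le1$, $\chi_k=v_k$, and*

$$\|F_{\rm KKT}(x_k,y)\|\ge u\quad\text{for all }y.$$

*In particular, none of these iterations is $\epsilon$-stationary if $\epsilon<\min\{u,\nu\}$.*

*Proof.* At every iterate below, $\partial c/\partial z=1$ and $v_k\le w\le\delta_{\min}$. Thus $\chi_k=v_k$, and $s_k=s_k^p$ solves (2.1).

At the first three iterates we shall have $c_k\le0$, $J_k=(0,1)$ and $H_k=\operatorname{diag}(1,0)$. Then $s_k=(-F'(t_k),v_k)$, the linearized constraint is active, and $s_k^a=0$. Also $D_k^f>0$ and

$$\Delta q(s_k;I,\sigma_0)=\tfrac12F'(t_k)^2+\sigma_0v_k-\tfrac12v_k^2\ge0.$$

By (2.3) the weight stays at $\sigma_0$. By Lemma 3.3 we need only test $s_k$.

*Iteration 0 stores an entry with violation $\theta$.* Write $\frac12(1-t_0)^2=\frac12-r$, so that $0<r\le t_0\le\sigma_0\theta$. Then

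$$f_0=-r,\qquad \rho_0^f=\tfrac12-r,\qquad \rho_0^\phi=\tfrac12-r+\sigma_0\theta.$$

Condition (2.5) holds, since $D_0^f\ge\frac9{16}>\theta$. The unit step reaches the feasible point $(1,0)$. It decreases $f$ by $\frac12\gamma_f-r<\gamma_f\rho_0^f$, so it is not an o-pair. It decreases $\phi$ by

$$\tfrac12\gamma_f+(\sigma_0\theta-r)\ge\gamma_\phi\rho_0^\phi,$$

so it is a b-pair. Hence $x_1=(1,0)$, and $(\theta,-r)$ enters the filter.

*Iteration 1 leaves penalty mode.* Here $\rho_1^\phi=\frac12$. The unit step reaches $x_2=(2,0)$, where $v_2=w$ and $\phi(x_2;\sigma_0)\le-2$. It is therefore a p-pair. Since $f_2\le f_0-\theta$, filter mode resumes.

*Iteration 2 raises the objective.* We have $D_2^f=u^2<\gamma_vw$, and the unit step reaches the feasible point $x_3=(a,w)$. It is a v-pair, and $y_3=w$.

*The later steps are short.* Suppose that iteration $k\ge3$ starts in filter mode with

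$$t_k=a+\xi,\qquad 0\le\xi\le1,\qquad -\theta\le c_k\le0,\qquad 0\le y_k\le\tfrac34.\tag{4.2}$$

This holds for $k=3$. We have $z_k\in[0,1]$, $g_k=(-1,0)$, $J_k=(-\xi,1)$ and $H_k=\operatorname{diag}(y_k,0)$. The linearized constraint is active at the solution of (2.1), and

$$y_k^p=\frac{\xi+v_k}{1+\xi^2}\in[0,\tfrac34],\qquad s_k=\Big(\frac{1-\xi v_k}{1+\xi^2},\ y_k^p\Big),\qquad [s_k]_1\in[\tfrac38,1].$$

The accelerator has the form $\tau(1,\xi)$, where $\tau$ minimizes

$$-([s_k]_1+\tau)+\tfrac12y_k([s_k]_1+\tau)^2$$

subject to the radius constraint. This convex function has negative derivative at $\tau=0$, so $0\le\tau\le1$.

Consequently every trial point has $0\le z\le3$ and advances $t$ by some $\Delta\in[0,2]$. Its linearized constraint value is $(1-\alpha)c_k$ or $c_k$. Each trial point therefore satisfies

$$c\le-\tfrac12\Delta^2,\qquad f\ge1>f_0.\tag{4.3}$$

Since $D_k^f\ge\frac38>v_k$, condition (2.5) holds, and $k$ is not a v-iteration. Since $f$ is linear along $s_k$, condition (2.6) holds for every $(\alpha,s_k)$. By Lemma 3.2, $k$ is not a b-iteration either.

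Thus $k$ is an o-iteration, and $x_{k+1}$ is acceptable to $(\theta,f_0)$. By (4.3), this forces $v_{k+1}\le\theta$ and $\Delta\le\sqrt{2\theta}$. Hence (4.2) persists for all $3\le k\le3+(2\theta)^{-1/2}$.

Finally, at all the iterates considered,

$$\min_y\|g_k-J_k^Ty\|=\frac{|F'(t_k)|}{\sqrt{1+\psi'(t_k)^2}}\ge u.\qquad∎$$

The problem and the tolerance do not depend on $\theta$. Letting $\theta\downarrow0$ proves Theorem 4.1(i).

### 4.2 An upper bound when $\gamma_\phi>\gamma_f$

Throughout this subsection, Assumptions 4.1–4.3 hold, and all iterations considered precede the first $\epsilon$-stationary one. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on the quantities fixed in the definition of $N(\epsilon)$. No property of the accelerator is used.

Taylor's theorem and the concavity of $\Delta\ell^v$ give a constant $C$ such that, for $\alpha\in[0,1]$,

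$$\begin{aligned}f(x_k+\alpha s_k)&\le f_k-\alpha D_k^f+C\alpha^2\|s_k\|^2,\\ v(x_k+\alpha s_k)&\le v_k-\alpha D_k^v+C\alpha^2\|s_k\|^2.\end{aligned}\tag{4.4}$$

We shall also use the following property of backtracking. If $(\alpha,s_k)$ would end the linesearch for every $\alpha\le\bar\alpha$, where $\bar\alpha\le1$, then $\alpha_k\ge\gamma\bar\alpha$.

Call iteration $k$ *near* if $v_k\le\nu$, and *far* otherwise. Far iterations have $\chi_k>\epsilon$.

**Lemma 4.3.** *There are constants $C_0$ and $C_1$ for which the following hold.*

1. *Every iteration satisfies $\frac12\lambda_{\min}\|s_k\|^2\le C_0+D_k^f+\sigma_kD_k^v$.*
2. *Near iterations satisfy $s_k=s_k^p$, $D_k^v=\chi_k=v_k$, $\epsilon\lesssim\|s_k\|\lesssim1$, and*
$$D_k^f\ge s_k^TB_ks_k-C_1v_k.\tag{4.5}$$
3. *We have $\sigma_{k+1}\lesssim\epsilon^{-1}$, and the weight changes in $O(\epsilon^{-1})$ iterations.*

*Proof.* (1) Choose $C_0$ so that $\Delta q(s_k^s;B_k,0)\ge-C_0$ and $\Delta q(s;B_k,0)\le C_0$ for all $s$. Under either definition of the predictor, the steering step is a competitor. Hence

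$$\Delta q(s_k^p;B_k,\sigma_k)\ge\Delta q(s_k^s;B_k,\sigma_k)\ge\sigma_k\chi_k-C_0.\tag{4.6}$$

By concavity, $\Delta q(s_k;B_k,\sigma_k)\ge-C_0$, which gives the claim.

(2) The vector $d$ of Assumption 4.2 shows that $\chi_k=v_k$. Hence $s_k=s_k^p$ solves (2.1), and comparison with $d$ gives $\|s_k\|\lesssim1$. Write $y=y_k^p$. The optimality conditions are $g_k+B_ks_k=J_k^Ty$ and $\min[c_k+J_ks_k,y]=0$. They give

$$\nu\|y\|_1\le y^T(c_k+J_kd)=(g_k+B_ks_k)^T(d-s_k)\lesssim1$$

and $D_k^f=s_k^TB_ks_k+y^Tc_k$, which proves (4.5). They also give $\epsilon<\|F_{\rm KKT}(x_k,y)\|\lesssim\|s_k\|$.

(3) At a near iteration, (4.5) implies (2.3) once $\sigma_k\ge C_1/(1-\eta_\sigma)$. When the quotient in (2.2) is used, it is at most $C_1/(1-\eta_\sigma)$.

At a far iteration, (4.6) gives $\sigma_k\Delta\ell^v(s_k^p)\ge\sigma_k\chi_k-2C_0$. If $(1-\eta_v)\sigma_k\chi_k\ge2C_0$, then $\tau_k=1$, and (4.6) implies (2.3). Otherwise $\sigma_k\lesssim\epsilon^{-1}$. In that case part (1) and $D_k^v\ge\eta_v\chi_k$ bound the quotient in (2.2) by

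$$\frac{C_0+\sigma_kD_k^v}{(1-\eta_\sigma/\eta_v)D_k^v}\lesssim\epsilon^{-1}.$$

So every increase ends at a value $O(\epsilon^{-1})$. Each increase is at least $\sigma_{\rm inc}$. ∎

We next bound the progress made at far iterations.

**Lemma 4.4.** *Every far iteration has $\alpha_k\gtrsim\epsilon$. A far o-iteration decreases $f$ by $\gtrsim\epsilon^3$. A far p-iteration decreases $\phi(\cdot;\sigma_k^+)$ by $\gtrsim(\sigma_k^+)^2\epsilon^3$.*

*Proof.* We have $D_k^v\gtrsim\epsilon$, $D_k^\phi\gtrsim\sigma_k^+\epsilon$ and $\sigma_0\le\sigma_k^+\lesssim\epsilon^{-1}$. Since $D_k^f\le\Lambda\|s_k\|$, Lemma 4.3(1) yields

$$\|s_k\|^2\lesssim1+\sigma_kD_k^v\lesssim\frac{D_k^v}{\epsilon},\qquad \|s_k\|^2\lesssim1+D_k^\phi\lesssim\frac{D_k^\phi}{\sigma_k^+\epsilon}.\tag{4.7}$$

By (4.4), $(\alpha,s_k)$ is a b-pair, and hence a p-pair, for all $\alpha$ up to a constant multiple of $\epsilon$. Thus $\alpha_k\gtrsim\epsilon$ in either mode.

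Lemma 3.1(3) and (4.7) give $\rho_k^\phi\gtrsim(\sigma_k^+\epsilon)^2$. When (2.5) holds, they also give $\rho_k^f\gtrsim\epsilon^2$. Now apply (2.6) and (2.7). ∎

At a near iteration, (4.5) and Lemma 3.1 imply

$$\rho_k^\phi\gtrsim D_k^\phi\gtrsim\sigma_k^+v_k+\|s_k\|^2.\tag{4.8}$$

By (4.4), condition (2.7) therefore holds along $s_k$ for all $\alpha\le1$ up to a constant multiple of $v_k/\|s_k\|^2+1/\sigma_k^+$. The violation strictly decreases for positive $\alpha\le1$ up to a constant multiple of $v_k/\|s_k\|^2$. So near iterations satisfy

$$\alpha_k\gtrsim\epsilon\ \text{ in penalty mode},\qquad \alpha_k\gtrsim\min\{1,v_k/\|s_k\|^2\}\ \text{ in filter mode}.\tag{4.9}$$

The order of the two Armijo constants enters only through the following lemma.

**Lemma 4.5.** *Let $\gamma_\phi>\gamma_f$. Every near v- or b-iteration has $\alpha_k\gtrsim1$ and $v_k\gtrsim\epsilon^3$. Every near v-iteration has $v_k\gtrsim\epsilon^2$.*

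*Proof.* If $\lambda_{\min}\|s_k\|^2\le2(C_1+1)v_k$, then $v_k\gtrsim\epsilon^2$, and (4.9) gives $\alpha_k\gtrsim1$.

Otherwise (4.5) gives $D_k^f\ge\frac12\lambda_{\min}\|s_k\|^2\ge v_k$. Then (2.5) holds, so $k$ is a b-iteration, and (2.6) fails by Lemma 3.2. In view of (4.4), this failure implies $\alpha_k\gtrsim1$. Combining it with (2.7) and (3.1), we obtain

$$\gamma_\phi\alpha_k\rho_k^f\le f_k-f_{k+1}+\sigma_k^+(v_k-v_{k+1})<\gamma_f\alpha_k\rho_k^f+\sigma_k^+v_k.$$

Lemma 3.1(3) gives $\rho_k^f\gtrsim\|s_k\|^2\gtrsim\epsilon^2$. Hence $v_k>(\gamma_\phi-\gamma_f)\alpha_k\rho_k^f/\sigma_k^+\gtrsim\epsilon^3$. ∎

**Lemma 4.6.** *Suppose that $\gamma_\phi>\gamma_f$ or that all iterations are far. Then $\alpha_k\gtrsim\epsilon^3$ for every $k$. Every o-iteration decreases $f$ by $\gtrsim\epsilon^3$. Every p-iteration decreases $\phi(\cdot;\sigma_k^+)$ by $\gtrsim\epsilon^3(1+\sigma_k^+v_k)^2$.*

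*Proof.* Lemma 4.4 covers far iterations, because $1+\sigma_k^+v_k\lesssim\sigma_k^+$. Lemma 4.5 covers near v- and b-iterations.

At a near p-iteration, (4.8) and (4.9) give a decrease $\gtrsim\epsilon(\sigma_k^+v_k+\epsilon^2)$. This suffices, since $\sigma_k^+v_k\lesssim\epsilon^{-1}$.

At a near o-iteration, (2.5) and (4.5) give $D_k^f\gtrsim\|s_k\|^2$. Thus $\rho_k^f\gtrsim\|s_k\|^2$, and (2.6) holds along $s_k$ for all $\alpha$ up to a constant. By Lemma 4.5, there is $\bar\nu\gtrsim\epsilon^3$ such that every point with violation at most $\bar\nu$ is acceptable to the filter. We claim that

$$\alpha_k\gtrsim\min\{1,\bar\nu/\|s_k\|^2\}.$$

If $v_k>\bar\nu/2$, this follows from (4.9). If $v_k\le\bar\nu/2$, then by (4.4) every step along $s_k$ up to a constant multiple of this length is an o-pair. The claim gives $\alpha_k\gtrsim\epsilon^3$ and a decrease $\gtrsim\min\{\|s_k\|^2,\bar\nu\}\gtrsim\epsilon^3$. ∎

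**Theorem 4.7.** *Suppose that $\gamma_\phi>\gamma_f$ or that $v>\nu$ everywhere. Then an $\epsilon$-stationary iteration is reached after $O(\epsilon^{-5})$ iterations and $O(\epsilon^{-5}\log(2/\epsilon))$ trial points.*

*Proof.* We first count the filter entries. If iterations $i<k$ both add entries, then Lemma 3.1(2) and (2.4) give

$$v_i-v_k\ge\min\{\alpha_i\eta_v\chi_i,(1-\beta)v_i\}\quad\text{or}\quad f_i-f_k\ge\gamma\min\{1-\eta_v,\beta\}v_i.\tag{4.10}$$

By Lemma 4.4, any two far entries differ by $\gtrsim\epsilon^2$ in $v$ or by $\gtrsim1$ in $f$. All entries lie in a fixed rectangle, so there are $O(\epsilon^{-2})$ far entries.

By Lemma 4.5, any two near entries with violations in $(t/2,t]$, where $t\le1$, differ by $\gtrsim t$ in one coordinate. There are therefore $O(1/t)$ such entries. Summing over dyadic $t$, and using the lower bounds on $v_k$ in Lemma 4.5, we find

$$\#\{\text{near v-iterations}\}\lesssim\epsilon^{-2},\qquad \#\{\text{near b-iterations}\}\lesssim\epsilon^{-3},\qquad \sum_{\text{near b}}v_k\lesssim\log(2/\epsilon).\tag{4.11}$$

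Call an iteration *exceptional* if it is a v-iteration, is a far b-iteration, or changes the weight. There are $O(\epsilon^{-2})$ exceptional iterations. Define

$$\Psi_k=\begin{cases}1+\Lambda+f_k&\text{if iteration }k\text{ starts in filter mode},\\ 1+\Lambda+f_k+\sigma_kv_k&\text{otherwise.}\end{cases}$$

Then $1/\Psi_k\in(0,1]$, and this quantity changes as follows.

- At a nonexceptional o- or p-iteration, Lemma 4.6 gives $\Psi_k-\Psi_{k+1}\gtrsim\epsilon^3\Psi_k^2$. So $1/\Psi_k$ increases by $\gtrsim\epsilon^3$.
- At a nonexceptional b-iteration, (2.7) gives $\Psi_{k+1}\le\Psi_k+\sigma_kv_k$. So $1/\Psi_k$ decreases by at most $\sigma_kv_k$.
- At an exceptional iteration, $1/\Psi_k$ decreases by at most one.

Summing these changes bounds the number of nonexceptional o- and p-iterations by a constant multiple of

$$\epsilon^{-3}\big(1+\epsilon^{-1}\log(2/\epsilon)+\epsilon^{-2}\big)\lesssim\epsilon^{-5}.$$

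There are $O(\epsilon^{-3})$ other iterations. Since $\alpha_k\gtrsim\epsilon^3$, each linesearch tests $O(\log(2/\epsilon))$ points. ∎

### 4.3 An example that attains the upper bound

The upper bound allows the progress in $f$ to be undone $O(\epsilon^{-2})$ times. We now make this happen. Each cycle of the example contains about $\epsilon^{-3}$ o-iterations and one short b-iteration, whose entry has a margin of order $\epsilon^2$. One long p-iteration then returns $f$ to its value at the start of the cycle, without adding an entry.

The parameters of the method are arbitrary. Take $\delta_k=\delta:=\delta_{\min}$ and $B_k=I$, and let $h$ be a sufficiently small power of $\gamma$. In this subsection, constants in $O(\cdot)$ depend only on the parameters of the method. Put

$$P=\lfloor h^{-3}\rfloor,\qquad T=(P+1)\delta h+\delta,\qquad \zeta=2\delta^2h^2,\qquad Q=\lfloor1/\zeta\rfloor,\qquad b=1-\eta_\sigma/\eta_v.$$

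Then $\delta h^{-2}\le T\le2\delta h^{-2}$. We may assume that $\sigma_0h\le b/2$.

**The background functions.** Fix smooth functions $S,\omega_1,\omega_2$ with compactly supported derivatives such that:

- $S$ is nondecreasing, vanishes on $(-\infty,0]$, and equals one on $[1,\infty)$;
- $|\omega_1|\le2$, and $\omega_1(t)=t$ for $|t|\le1$;
- $\omega_2\ge0$, and $\omega_2(z)=z^2$ for $|z|\le2\delta+1$.

Let $Z$ be the smooth $T$-periodic function with

$$Z(t)=t/T-S\big((t-T+\delta)/\delta\big)\qquad(0\le t\le T).$$

It satisfies $|Z|\le1$ and $Z'\le1/T$, and $Z'=1/T$ on $[0,T-\delta]$. With $W(z)=K(\omega_2(z)-\delta^2h^2/4)$, define

$$\bar f(t,z)=-2\delta^2Z(t)+W(z),\qquad \bar v(t,z)=5+4\delta^2hZ(t)-\omega_1(\zeta t/T)+W(z).$$

The $t$-derivatives of both functions are at least $-C_2h$, where $C_2$ is independent of $K$ and $h$. Fix $K$ so that

$$K(1-\gamma)\delta>C_2,\qquad Kb^2>16\delta^2,\qquad \beta K\eta_v^2\delta^2\ge6.\tag{4.12}$$

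**The nodes.** Let $x_1=(0,-\delta h/2)$, $x_0=x_1-\eta_v\delta e$, and $p_0=-(b-\sigma_0h)e$. From $x_1$ onwards there are $Q$ cycles, indexed by $j=0,\dots,Q-1$. Each has nodes at positions $i=0,\dots,P+1$, defined by

$$\begin{aligned}p_k&=\delta(1,-\operatorname{sign}z_k),&x_{k+1}&=x_k+hp_k&&(i\le P),\\ p_k&=(\delta,0),&x_{k+1}&=x_k+p_k&&(i=P+1).\end{aligned}$$

Thus the node at position $i$ of cycle $j$ has $t=jT+i\delta h$ and $z=\pm\delta h/2$. We prescribe the following data.

| Node | $f_k$ | $v_k$ | $g_k$ | $\nabla v_k$ |
|---|---|---|---|---|
| $x_0$ | $\bar f(x_0)$ | $\bar v(x_0)$ | $be$ | $-he$ |
| $i\le P$ | $\bar f(x_k)$ | $\bar v(x_k)$ | $-\kappa p_k$ | $-\kappa p_k$ |
| $i=P+1$ | $\bar f(x_k)+h^2$ | $\bar v(x_k)-4\delta^2h^2$ | $-\kappa p_k$ | $-\kappa p_k$ |

Here $\kappa=1/(1+\sigma_1)$. The first part of Lemma 4.8 computes $\sigma_1$ from the data at $x_0$ alone, and shows that $\kappa\in[h/2,h]$.

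**The problem.** Let $r_0=\frac12\min\{b,\eta_v\delta\}$, and let $r_k=\frac12(1-\gamma)\delta h$ for $k\ge1$. The balls of radius $r_k$ about the nodes are disjoint. Fix a smooth function $\vartheta:\mathbb R^2\to[0,1]$ that equals one near the origin and is supported in the open unit ball.

Outside the balls, set $(f,V,c_2)=(\bar f,\bar v,h^2)$. In the $k$th ball, with $d=x-x_k$, set

$$\begin{aligned}(f,V,c_2)={}&\big(1-\vartheta(d/r_k)\big)\,(\bar f,\bar v,h^2)\\ &+\vartheta(d/r_k)\Big(f_k+g_k^Td+\tfrac12\|d\|^2,\ \ v_k+\nabla v_k^Td,\ \ h^2\big(1-p_k^Td/\|p_k\|^2\big)\Big).\end{aligned}$$

Finally, put $c_1=-V$.

For $k\ge1$, the two blended triples differ on the ball by $O(h^2)$ in value, $O(h)$ in gradient and $O(1)$ in Hessian. Since $r_k$ is proportional to $h$ and $r_0$ is constant, Assumption 4.1 holds with $\Lambda$ independent of $h$.

Since $r_k<\|p_k\|$, we have $c_2>0$ everywhere. Hence $v=V\ge3-O(h)\ge2$, and Assumption 4.2 is vacuous. The exact $H_k$ equals $I$ at every node. The only purpose of $c_2$ is to make the accelerator vanish.

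**Lemma 4.8.** *At $x_0$, the method computes*

$$s_0^p=p_0,\qquad s_0=\eta_v\delta e,\qquad \chi_0=2\delta h,\qquad \sigma_1\in\{h^{-1},\,h^{-1}+\sigma_{\rm inc}\}.$$

*At any later node reached with weight $\sigma_1$, the weight does not change, and*

$$s_k=s_k^p=p_k,\qquad D_k^f=D_k^v=\chi_k=\kappa\|p_k\|^2,\qquad \rho_k^f\le\delta^2h^2,\qquad \rho_k^\phi\le D_k^\phi=\|p_k\|^2.$$

*At all these nodes, $s_k^a=0$ for every radius $\delta_k^a$.*

*Proof.* Since $\chi_k=O(h)<v_k$, the predictor maximizes $\Delta q(\cdot;I,\sigma_k)$. Without $c_2$, the maximizer is $-(g_k+\sigma_k\nabla v_k)=p_k$, at which the linearization of $c_1$ is still negative. The linearization of $c_2$ vanishes at $p_k$, so including $c_2$ does not change the maximizer.

The accelerator is therefore restricted to $p_k^\perp$. Since $g_k+p_k$ is parallel to $p_k$ and $H_k=I$, we get $s_k^a=0$.

At $x_0$ the steering step is $\delta e$, and $\Delta\ell^v(\lambda e)=2h\lambda$ on the segment from $p_0$ to $\delta e$. Hence $s_0=\eta_v\delta e$, $D_0^f=-2b\eta_v\delta$ and $D_0^v=2h\eta_v\delta$. For small $h$, (2.2) gives $\sigma_0^+=1/h$.

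At a later node, $p_k$ also solves the steering problem. This gives $s_k=p_k$ and the values of $D_k^f$, $D_k^v$ and $\chi_k$. Moreover $D_k^f+\sigma_1D_k^v=\|p_k\|^2$ and $\Delta q(p_k;I,\sigma_1)=\frac12\|p_k\|^2$, so (2.3) holds. Finally, $\rho_k^f\le\frac12\|g_k\|^2\le\delta^2h^2$. ∎

**Theorem 4.9.** *With $B_k=H_k=I$, the method visits the nodes in order. For every sufficiently small $\epsilon$, the value of $h$ can be chosen so that it needs $\Omega(\epsilon^{-5})$ iterations and $\Omega(\epsilon^{-5}\log(1/\epsilon))$ trial points to reach an $\epsilon$-stationary iteration.*

*Proof.* By Lemma 3.3, zero trial directions may be ignored.

*The first iteration.* Condition (2.5) fails. The possible accelerated trial point $x_0+p_0$ lies outside all the balls. From $x_0$ to that point, $W$ increases by at least $Kb^2/4>4\delta^2$. The remaining terms change by at most $4\delta^2$ in $\bar f$ and by $O(h)$ in $\bar v$. So both $f$ and $v$ increase, and the point is rejected.

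By (4.12), every later node has $v_k\le6\le\beta v_0$. Thus $(1,s_0)$ is a v-pair, and all later nodes are acceptable to the entry $(v_0,f_0)$.

From now on (2.5) holds, so there are no more v-pairs.

*Long steps are rejected at positions $i\le P$.* Let $h/\gamma\le\alpha\le1$. The trial point has $t\ge0$ and

$$|z|-\tfrac12\delta h=\delta(\alpha-h)\ge(1-\gamma)\delta\alpha,$$

so it lies outside all the balls. Along the step, $W$ increases by $K\delta^2\alpha(\alpha-h)$. Both $f$ and $v$ therefore increase by at least

$$K(1-\gamma)\delta^2\alpha^2-C_2h\delta\alpha>0.$$

The trial is neither an o-pair nor a b-pair, and the linesearch reaches $\alpha=h$.

*Earlier cycles do not block the nodes.* At position $i\le P$ of cycle $j$,

$$v=5-j\zeta+(4\delta^2h-\zeta)\,i\delta h/T.$$

This increases with $i$. It is therefore at least $\zeta$ below the violation at position $P$ of every earlier cycle. An entry stored there with step length $h$ asks for a decrease in $v$ of at most $h\eta_v\cdot2\kappa\delta^2\le\zeta$. So all nodes with $i\le P$ are acceptable to those entries.

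*Positions $i<P$ are o-iterations.* The step $hp_k$ decreases $f$ by

$$2\delta^3h/T\ge\delta^2h^3\ge h\rho_k^f,$$

and the new node is acceptable to the filter.

*Position $P$ is a b-iteration.* The step $hp_k$ increases $f$ by $h^2-O(h^3)>0$, so it is not an o-pair. It decreases $v$ by $4\delta^2h^2-O(h^4)$. Since $\sigma_1\ge1/h$, it decreases $\phi$ by at least

$$4\delta^2h-O(h^2)\ge2\delta^2h\ge h\rho_k^\phi.$$

*Position $P+1$ is a p-iteration.* Along the unit step, $Z$ falls from $1-\delta/T$ to zero. The objective increases by at most $2\delta^2$, and the violation decreases by $4\delta^2h-O(h^2)$. So $\phi$ decreases by at least

$$2\delta^2-O(h)\ge\delta^2\ge\rho_k^\phi.$$

The new point starts the next cycle and is acceptable to the filter. Filter mode resumes, which completes the induction.

At all nodes, $\|F_{\rm KKT}\|\ge v_k\ge2$ and $\chi_k\ge h\min\{2\delta,\delta^2/2\}$. Let $h$ be the smallest power of $\gamma$ for which the latter bound exceeds $\epsilon$. Then $h=\Theta(\epsilon)$, and none of the nodes is $\epsilon$-stationary. There are $Q(P+1)=\Theta(h^{-5})$ short steps, and each tests $\Theta(\log(1/h))$ points. ∎

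### 4.4 The cost of the margin

**Theorem 4.10.** *Under the hypotheses of Theorem 4.1, consider the problems with $v>\nu$ everywhere. With the classical margin, the worst-case iteration count on these problems is $\Theta(\epsilon^{-3})$.*

*Proof.* All iterations are far. The proofs of Lemmas 4.3 and 4.4 do not involve the margin, and Lemma 3.1(2) still holds by construction. The first alternative in (4.10) becomes $v_i-v_k\ge(1-\beta)\nu$, so only $O(1)$ entries are added.

Each interval between additions consists of p-iterations followed by o-iterations, either group possibly empty. By Lemma 4.4, it contains $O(\epsilon^{-3})$ o-iterations.

For the p-iterations, consider the bounded nonnegative quantity $(\Lambda+f_k)/\sigma_k+v_k$. Raising the weight cannot increase it, and by Lemma 4.4 each p-step decreases it by $\gtrsim\epsilon^3$. So the interval also contains $O(\epsilon^{-3})$ p-iterations.

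For the lower bound, use the example of Section 4.3. All nodes after $x_0$ satisfy $v_k\le\beta v_0$. Hence iteration 0 and the first $P=\Theta(\epsilon^{-3})$ o-iterations are unchanged by the classical margin. ∎

## 5 Conclusions

Under Assumptions 4.1–4.3, FiSQP has a worst-case complexity bound exactly when $\gamma_\phi>\gamma_f$. The convergence analysis of [10] places no restriction on the order of these constants, so this inequality can be imposed without any other change to the method. The sharp order is then $\epsilon^{-5}$.

On uniformly infeasible problems, two of the five powers are due to the steering-based margin. The margin of a b-iteration reflects only the short step that started penalty mode, although the next step may undo all the progress made in the objective.

These are worst-case statements, and they do not conflict with good practical performance. The first example is a single problem, and its slow iterates stay in a fixed box. The second depends on $\epsilon$: its iterates cover a region that grows as $\epsilon\to0$, and only its derivatives up to order two are uniformly bounded. We have not determined whether a fixed bounded domain or higher smoothness lowers the exponent, and we have not analyzed the nonmonotone variant in [11].
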